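# A short proof of asymptotic normality for the two-step estimator in hybrid SMART-MRT designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Nahum-Shani and Dempsey (2026) proposed a two-step estimator of proximal effects in hybrid SMART-MRT designs. Their main result states that it is consistent and asymptotically normal, with consistent sandwich variance estimators. We give a short proof for both steps, with misprints in the variance matrices corrected. One reweighting identity determines the target, and one triangular linear system gives the joint limit law. We assume sequential randomization, their marginal mean model, fixed centering functions that satisfy their orthogonality conditions, and moment and invertibility conditions. The second-step target is the population coefficient of their second-step regression, and we determine exactly when it equals the causal regime coefficient. We also give the variance correction for asymptotically linear estimates of centering constants. Examples show that the result is false without these qualifications on the target and the centering.

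## 1. Introduction

A sequential, multiple assignment, randomized trial (SMART) randomizes each participant a few times, at widely spaced stages. A micro-randomized trial (MRT) does so at many closely spaced decision points. A hybrid SMART-MRT runs both experiments on the same participants, so that the effect of either component can be studied with the other held fixed.

Li, Nahum-Shani and Dempsey (2026), hereafter LND, defined causal estimands for this design and proposed a two-step estimator. The first step is a weighted and centered regression of the proximal outcome. The second regresses the fitted values on features of the treatment regime. Their main theoretical result is the proposition closing their Section 3.2, which gives a normal limit and a consistent variance estimator for each step.

### 1.1 The Two-Step Estimator and Existing Analyses

The estimator combines regime weights (Murphy et al., 2001; Nahum-Shani et al., 2012) with weighted and centered least squares (Boruvka et al., 2018). The observation that centering the treatment protects against a wrong nuisance model is taken from the latter paper. The orthogonality condition for auxiliary variables is due to Shi, Wu and Dempsey (2023).

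The only earlier argument for the proposition that we know is in Appendices B and D of LND. It establishes identification through nested conditional expectations, appeals to general estimating-equation theory for normality, and then solves three population equations in turn. It concerns the first step without auxiliary variables, and it does not derive the limit law of the second step.

Our tools are classical. Stacking the equations of a sequential estimator is due to Newey (1984); see also Newey and McFadden (1994, Section 6). We analyze least squares through an exact identity at the population root, as in White (1980) and Kuchibhotla, Brown and Buja (2018). The need to correct a variance for sample centering is familiar from single-stage experiments (Negi and Wooldridge, 2021).

### 1.2 Our Contributions

First, we prove both parts of the proposition at once (Proposition 3.3), for fixed orthogonal centering functions and with auxiliary variables included. The two steps form a single linear system, so the estimation error has an exact expression. No Taylor expansion, uniform convergence, separate consistency argument or formula for the nuisance coefficients is needed. The only limit theorems used are the law of large numbers, the central limit theorem and Slutsky's lemma. Fourth moments are not required, even for variance estimation.

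Second, we settle how the printed statement must be read (Remark 3.4). The second step can miss the causal regime mean when randomization depends on an effect moderator, and we compute the discrepancy (Proposition 4.1). Estimating the centering constants generally changes the variance, and we compute the change (Proposition 4.2).

Sections 2 and 3 set out the design and the main result. Section 4 contains the two complements, Section 5 the counterexamples, and Section 6 a discussion. The complete proof of the main result is in Appendices A and B.

## 2. Preliminaries

### 2.1 Study Design and Notation

We observe $n$ independent and identically distributed trajectories, each ordered in time as

$$
X_0,\quad Z_1,\quad (X_t,A_t,Y_{t+1})_{1\le t<t^*},\quad Z_2,\quad (X_t,A_t,Y_{t+1})_{t^*\le t\le T}.
$$

Here $Z_1$ and $Z_2$ are the SMART assignments, each with finitely many options, and $A_t\in\{0,1\}$ is the MRT assignment. The $X_t$ are covariates and $Y_{t+1}$ is the proximal outcome. The horizon $T$ is fixed.

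Let $H_t$ be everything observed before $A_t$, and let $H^-$ be everything observed before $Z_2$. All randomization probabilities are known, and $p_t(a\mid H_t)=P(A_t=a\mid H_t)$. We write $\mathbb P_n$ for the sample average, $|\cdot|$ for the Euclidean or Frobenius norm, and $b^{\otimes2}=bb^\top$.

### 2.2 Potential Outcomes and Dynamic Treatment Regimes

The potential variables are $X_t(\bar z_t,\bar a_{t-1})$, $A_t(\bar z_t,\bar a_{t-1})$ and $Y_{t+1}(\bar z_t,\bar a_t)$, indexed by the assignments that precede them. A regime $d=(d_1,d_2)$ sets $Z_1=d_1(X_0)$ and $Z_2=d_2(H^-)$. The set $\mathcal D$ of regimes under study is finite.

Substitute recursively the choices of $d$ for the $z$'s and the potential MRT assignments for the $a$'s. This gives the trajectory $(H_t^d,A_t^d,Y_{t+1}^d)$ under $d$. Let $Y_{t+1}^{d,a}$ be the outcome when the last assignment $A_t^d$ is replaced by $a$. LND write this as $Y_{t+1}(\bar d,(\bar A_{t-1},a))$.

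### 2.3 Causal Estimands

The estimands of LND are contrasts and averages of the means of $Y_{t+1}^{d,a}$ and $Y_{t+1}^d$. They are identified under the following conditions.

**Assumption 2.1** (Causal Identification). Let $D$ be any of the assignments $Z_1,Z_2,A_1,\dots,A_T$, and let $H$ be the history before $D$.

- *Positivity.* Almost surely, both values of $A_t$ have positive probability given the history. So does the SMART option prescribed by $d\in\mathcal D$, on histories that have followed $d$ so far.
- *Consistency.* The observed variables equal the potential variables evaluated at the observed assignments.
- *Sequential ignorability.* Given $H$, the assignment $D$ is independent of the family of potential variables that come later in time than $D$.

This is Assumption 2.2 of LND, with each history stopped just before the assignment concerned. That is the form which randomization guarantees and which their Appendix B uses. Restricted and unrestricted SMARTs are both covered.

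Fix $\rho\in(0,1)$ and put $\tilde p(a)=\rho^a(1-\rho)^{1-a}$. The SMART and MRT weights are

$$
W_d^S=\frac{1\{Z_1=d_1(X_0)\}\,1\{Z_2=d_2(H^-)\}}{P(Z_1\mid X_0)\,P(Z_2\mid H^-)},\qquad
W_t^M=\frac{\tilde p(A_t)}{p_t(A_t\mid H_t)}.
$$

For a function $V=V(H_t,A_t,Y_{t+1})$, write $V^d=V(H_t^d,A_t^d,Y_{t+1}^d)$ and $V^{d,a}=V(H_t^d,a,Y_{t+1}^{d,a})$.

**Lemma 2.2** (Reweighting). *Under Assumption 2.1,*

$$
\mathbb E[W_d^SW_t^MV]=\sum_{a=0}^1\tilde p(a)\,\mathbb E V^{d,a},\qquad
\mathbb E[W_d^SV]=\mathbb E V^d. \tag{1}
$$

*Each identity holds for $V\ge0$, and for any $V$ such that one of its sides is finite for $|V|$.*

The proof is in Appendix A.

## 3. Estimation and Inference

From here on we suppress the indices $(d,t)$ and write $Y=Y_{t+1}$ and $W=W^SW^M$. An unmarked $\sum$ runs over $d\in\mathcal D$ and $1\le t\le T$.

### 3.1 Modeling Assumptions

Let $C$ be a subvector of $X_0$, and let $f=f_t(d,C)$ and $m=m_t(d,C)$ be known feature vectors. We assume that each $Y^{d,a}$ is integrable and that

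$$
\mathbb E[Y^{d,a}\mid C]=(a-\rho)f^\top\beta^*+m^\top\eta^*=x(a)^\top\theta^*,
\qquad
x(a)=\begin{pmatrix}(a-\rho)f\\ m\end{pmatrix},\quad
\theta^*=\begin{pmatrix}\beta^*\\ \eta^*\end{pmatrix}. \tag{2}
$$

With $C$ empty, this is model (8) of LND.

Let $g=g_t(H_t)$ be control variables and $S=S_t(H_t)$ auxiliary variables. No model is assumed for their relation to $Y$. They are centered by fixed functions $\mu$ and $\psi$ of $(d,t,H_t)$, typically constants for each $(d,t)$.

**Assumption 3.1** (Centering).

$$
\mathbb E\sum W\,m\,(g-\mu)^\top=0,\qquad
\mathbb E\sum W(A_t-\rho)^2f\,(S-\psi)^\top=0.
$$

LND require $W(g-\mu)$ and $W(A_t-\rho)^2(S-\psi)$ to have mean zero given $(Z_1,Z_2)$, for every $(d,t)$. With $C$ empty, their conditions imply Assumption 3.1: multiply by $m$ or $f$, take expectations and sum.

### 3.2 Estimation and Inference

Collect the regressors as

$$
x=x(A_t),\qquad
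u=\begin{pmatrix}g-\mu\\ (A_t-\rho)(S-\psi)\end{pmatrix},\qquad
v=\begin{pmatrix}u\\ x\end{pmatrix}.
$$

**Step 1: Estimating $(\beta,\eta)$.** With nuisance coefficients $\alpha=(\alpha_0,\alpha_1)$, the estimator $(\hat\alpha,\hat\theta)$ solves $\mathbb P_nU_1=0$, where

$$
U_1(\alpha,\theta)=\sum W\,v\,(Y-u^\top\alpha-x^\top\theta).
$$

We write $U_1^x$ for the rows of $U_1$ that correspond to $x$.

**Step 2: Estimating $\gamma$.** The estimator $\hat\gamma$ solves $\mathbb P_nU_2(\hat\theta,\gamma)=0$, where

$$
U_2(\theta,\gamma)=\sum W^S\,m\,(x^\top\theta-m^\top\gamma).
$$

The coefficient matrices of these equations are

$$
\Omega=\sum Wvv^\top,\quad
B_1=\sum Wxx^\top,\quad
B_2=\sum W^Smm^\top,\quad
Q=\sum W^Sm\,(0^\top,\ x^\top),
$$

where the zero block of $Q$ corresponds to $u$. Stack $U=(U_1,U_2)$ and $\vartheta=(\alpha,\theta,\gamma)$. For all $\vartheta$ and $\vartheta'$,

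$$
U(\vartheta)=U(\vartheta')-J(\vartheta-\vartheta'),\qquad
J=\begin{pmatrix}\Omega&0\\-Q&B_2\end{pmatrix}. \tag{3}
$$

The estimators may be defined arbitrarily when $\mathbb P_nJ$ is singular.

**Assumption 3.2** (Regularity).

(a) Each summand $Wvv^\top$, $WvY$ and $W^Smx^\top$ is integrable, and $\mathbb E\Omega$ and $\mathbb EB_2$ are invertible. By (3), the equation $\mathbb EU(\vartheta)=0$ then has a unique root $\vartheta^*=(\alpha^*,\theta^\circ,\gamma^*)$.

(b) The vector $U^*=U(\vartheta^*)$ is square integrable.

The moment conditions hold, for example, when the weights are bounded and $Y$ and $v$ have finite fourth moments.

**Proposition 3.3.** *Suppose that Assumptions 2.1, 3.1 and 3.2 and model (2) hold. Then $\theta^\circ=\theta^*$, and $(\hat\beta,\hat\eta,\hat\gamma)$ is consistent for $(\beta^*,\eta^*,\gamma^*)$ and jointly asymptotically normal. In particular:*

*(1) With $M_1=(U_1^{x*})^{\otimes2}$,*

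$$
\sqrt n\begin{pmatrix}\hat\beta-\beta^*\\ \hat\eta-\eta^*\end{pmatrix}
\xrightarrow{d}\mathcal N\big(0,\ [\mathbb EB_1]^{-1}[\mathbb EM_1][\mathbb EB_1]^{-1}\big).
$$

*(2) With $M_2=\big(U_2^*+[\mathbb EQ][\mathbb E\Omega]^{-1}U_1^*\big)^{\otimes2}$,*

$$
\sqrt n(\hat\gamma-\gamma^*)
\xrightarrow{d}\mathcal N\big(0,\ [\mathbb EB_2]^{-1}[\mathbb EM_2][\mathbb EB_2]^{-1}\big).
$$

*For $k=1,2$, the variance is consistently estimated by $[\mathbb P_nB_k]^{-1}[\mathbb P_n\hat M_k][\mathbb P_nB_k]^{-1}$. Here $\hat M_k$ is $M_k$ with $\hat\vartheta$ in place of $\vartheta^*$ and $\mathbb P_n$ in place of $\mathbb E$.*

The proof is in Appendix B.

**Remark 3.4** (Relation to the Printed Statement). Three points in the statement of LND need to be made precise.

(i) *The matrices.* As printed, they omit the weights and the sum over regimes, the blocks of $B_1$ need not conform, and $\Omega$ has rank at most one. We use the coefficient matrices of the estimating equations, with $Q$ and $\Omega$ entering through their means, and we keep the $(\beta,\eta)$ rows in $M_1$. By (1),

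$$
\mathbb EB_1=\operatorname{diag}\Big(\rho(1-\rho)\sum\mathbb E ff^\top,\ \sum\mathbb E mm^\top\Big).
$$

Without auxiliary variables, part (1) is therefore the sandwich formula in their Appendix D.

(ii) *The target $\gamma^*$.* The hypotheses of LND's proposition include no model for $\gamma$. By (1), our $\gamma^*$ is the least squares coefficient of $\mathbb E[x(A_t^d)^\top\theta^*\mid C]$ on $m$. Their Appendix C defines $m^\top\gamma$ as this average of model (2) over the MRT assignment, so the two definitions agree whenever theirs applies. That appendix also equates the average with $\mathbb E[Y^d\mid C]$. This needs a further condition (Section 4.1).

(iii) *The centering.* The printed variance has no term for estimating $\mu$ and $\psi$, so it is the variance for fixed centering. Section 4.2 treats estimated centering.

## 4. Regime Means and Estimated Centering

Neither result in this section is used in the proof of Proposition 3.3. Both are proved in Appendix C.

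### 4.1 The Target of Step 2

Define

$$
\kappa=\operatorname{Cov}\big(p_t(1\mid H_t^d),\ Y^{d,1}-Y^{d,0}\ \big|\ C\big).
$$

**Proposition 4.1.** *Assume the hypotheses of Proposition 3.3. Suppose also that $\mathbb E[Y^d\mid C]=m^\top\gamma^\dagger$ for all $(d,t)$, as in model (12) of LND. Then*

$$
\gamma^\dagger-\gamma^*=[\mathbb EB_2]^{-1}\sum\mathbb E[m\kappa].
$$

*Thus $\hat\gamma$ is consistent for $\gamma^\dagger$ if and only if $\sum\mathbb E[m\kappa]=0$.*

The condition holds whenever $p_t(1\mid H_t^d)$ depends only on $(d,t,C)$, and in particular for constant randomization probabilities. When it fails, one can replace $x^\top\theta$ by $Y$ in $U_2$, which gives the weighted and replicated estimator of Nahum-Shani et al. (2012). Then $Q=0$, and by (1) the population root is $\gamma^\dagger$. Appendix B applies unchanged if the new $U_2^*$ is square integrable.

### 4.2 Estimated Centering

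Suppose that $\mu$ and $\psi$ are constants for each $(d,t)$, and that Step 1 uses estimates satisfying

$$
\hat\mu-\mu=\mathbb P_n\phi^\mu+o_p(n^{-1/2}),\qquad
\hat\psi-\psi=\mathbb P_n\phi^\psi+o_p(n^{-1/2}), \tag{4}
$$

where $\phi^\mu$ and $\phi^\psi$ have mean zero and finite variance. Put

$$
\Delta=\sum\begin{pmatrix}\rho(1-\rho)\,[\mathbb Ef]\ \alpha_1^{*\top}\phi^\psi\\[2pt] [\mathbb Em]\ \alpha_0^{*\top}\phi^\mu\end{pmatrix}.
$$

**Proposition 4.2.** *Assume (4), and assume the hypotheses of Proposition 3.3 at the limiting constants $\mu$ and $\psi$. Then its consistency and normality conclusions hold with $U_1^{x*}$ replaced by $U_1^{x*}+\Delta$ in both $M_1$ and $M_2$. The corresponding plug-in variance estimators are consistent if each $\phi$ is estimated by some $\hat\phi$ with $\mathbb P_n|\hat\phi-\phi|^2=o_p(1)$.*

For example, take $\hat\mu=\mathbb P_n[W^Sg]/\mathbb P_nW^S$ separately for each $(d,t)$. Then (4) holds with $\mu=\mathbb Eg^d$ and $\phi^\mu=W^S(g-\mu)$, provided this variable is square integrable. The same construction applies to $S$. With $C$ empty, these limits satisfy Assumption 3.1 by (1).

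## 5. Examples

Let $Z_1,Z_2,X_1,\dots,X_T$ be independent and uniform on $\{-1,1\}$, and let $\mathcal D=\{-1,1\}^2$. Take $C$ empty, $\rho=1/2$, $m=1$, and

$$
p_t(1\mid H_t)=\tfrac12+\tfrac14X_t,\qquad
Y_{t+1}(\bar z_t,\bar a_t)=(a_t-\tfrac12)X_t.
$$

Assumption 2.1 holds, and model (2) holds with $\theta^*=0$. In each example the regressors are bounded and linearly independent, and Step 1 fits the data exactly. The formulas below hold whenever the sample Gram matrix is invertible, an event whose probability tends to one.

**Example 5.1** (Step 2 can miss the regime mean). Take $f=1$, $g=S=X_t$ and $\mu=\psi=0$. All hypotheses of Proposition 3.3 hold, as do LND's conditional centering conditions. The exact fit has $\hat\alpha_1=1$ and $\hat\theta=0$, so $\hat\gamma=0$. However,

$$
\gamma^\dagger=\mathbb EY^d=\mathbb E[X_t^2]/4=1/4.
$$

**Example 5.2** (Estimated centering changes the variance). Keep these features, but use the pooled mean in LND's equation (17), with its sums also taken over participants. Since $\sum_{d}W_d^S=4$, this mean is $\hat\psi=\mathbb P_n[T^{-1}\sum_tX_t]$. The identity

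$$
Y=(A_t-\tfrac12)\{\hat\psi+(S-\hat\psi)\}
$$

gives $\hat\beta=\hat\psi$. Hence $\sqrt n\,\hat\beta\xrightarrow{d}\mathcal N(0,1/T)$, in agreement with Proposition 4.2. The uncorrected variance is zero, because $U_1^*=0$.

**Example 5.3** (Pooled centering need not be orthogonal). Take $f=(1,d_1)^\top$ and $g=S=X_t+Z_1$. The means in LND's equation (17) converge to $\mu=d_1$ and $\psi=0$, which violate Assumption 3.1. Wherever $W^S\ne0$,

$$
Y=(A_t-\tfrac12)\{\hat\psi-d_1+(S-\hat\psi)\}.
$$

Thus $\hat\beta=(\hat\psi,-1)^\top$ converges to $(0,-1)^\top$, although $\beta^*=0$.

## 6. Discussion

The design enters the proof only through Lemma 2.2. That lemma and the centering conditions make the causal regressors orthogonal to both the model error and the nuisance regressors. Consistency, joint normality and variance estimation then all follow from the linear identity (3).

The results concern a fixed horizon, independent participants and known randomization probabilities. We do not treat the modification for eligibility in Section 4 of LND, which lies outside their proposition, and we make no claims about efficiency.

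## Appendix A. Identification Results

*Proof of Lemma 2.2.* By taking positive and negative parts, we may assume $V\ge0$. For an assignment $D$ with history $H$ and prescribed value $b(H)$, put

$$
F_D=\frac{1\{D=b(H)\}}{P(D=b(H)\mid H)},
$$

with $0/0=0$. Let $G\ge0$ be a function of $H$ and the potential variables later than $D$, vanishing wherever this denominator does. Conditioning on these variables and using ignorability gives

$$
\mathbb E[F_DG]=\mathbb EG. \tag{5}
$$

Prescribe $Z_1$ and $Z_2$ by $d$, and prescribe the value $a$ for $A_t$. By consistency,

$$
F_{Z_1}F_{Z_2}F_{A_t}V=F_{Z_1}F_{Z_2}F_{A_t}V^{d,a}.
$$

Now use (5) to remove the three factors, latest first. The order is $A_t,Z_2,Z_1$ if $t\ge t^*$, and $Z_2,A_t,Z_1$ if $t<t^*$.

At each removal, the remaining product is an admissible $G$. The earlier factors are functions of $H$. Where they are nonzero, positivity holds, and the ingredients of $V^{d,a}$ that precede $D$ equal their observed values. Its other ingredients are determined by $H$ and the potential variables later than $D$. Therefore

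$$
\mathbb E\left[W_d^S\,\frac{1\{A_t=a\}}{p_t(a\mid H_t)}\,V\right]=\mathbb EV^{d,a}.
$$

Multiplying by $\tilde p(a)$ and summing over $a$ gives the first identity. The same argument with $V^d$, and without $F_{A_t}$, gives the second. ∎

## Appendix B. Proof of Proposition 3.3

**The target.** By (1) and (2),

$$
\mathbb E[Wx(Y-x^\top\theta^*)]
=\sum_a\tilde p(a)\,\mathbb E\big[x(a)\{Y^{d,a}-x(a)^\top\theta^*\}\big]=0.
$$

Also $\mathbb E\sum Wxu^\top=0$. Two of its four blocks vanish by Assumption 3.1. In the other two, $xu^\top$ is $A_t-\rho$ times a function of $H_t$, so they vanish by (1) and $\sum_a\tilde p(a)(a-\rho)=0$.

It follows that $\mathbb E\Omega$ is block diagonal, that its block $\mathbb EB_1$ is invertible, and that

$$
\mathbb EU_1^x(\alpha,\theta)=[\mathbb EB_1](\theta^*-\theta)\quad\text{for every }\alpha.
$$

Hence $\theta^\circ=\theta^*$.

**The limit law.** By the law of large numbers, $\mathbb P_nJ$ converges to the invertible matrix $\mathbb EJ$. With probability tending to one, (3) therefore gives

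$$
\hat\vartheta-\vartheta^*=[\mathbb P_nJ]^{-1}\,\mathbb P_nU^*. \tag{6}
$$

The vector $U^*$ has mean zero and finite variance. By the central limit theorem and Slutsky's lemma, $\sqrt n(\hat\vartheta-\vartheta^*)$ converges to the centered normal law with the covariance of $[\mathbb EJ]^{-1}U^*$. In particular, $\hat\vartheta$ is consistent.

Since $\mathbb EJ$ is block triangular and $\mathbb E\Omega$ is block diagonal, the $\theta$ and $\gamma$ components of $[\mathbb EJ]^{-1}U^*$ are

$$
[\mathbb EB_1]^{-1}U_1^{x*}
\qquad\text{and}\qquad
[\mathbb EB_2]^{-1}\big(U_2^*+[\mathbb EQ][\mathbb E\Omega]^{-1}U_1^*\big).
$$

These have the covariances stated in parts (1) and (2).

**The variance estimators.** For any integrable $K\ge0$,

$$
n^{-1}\mathbb P_nK^2\le\big(n^{-1}\max_{i\le n}K_i\big)\,\mathbb P_nK=o_p(1), \tag{7}
$$

by the standard bound $P(\max_iK_i>\epsilon n)\le\epsilon^{-1}\mathbb E[K1\{K>\epsilon n\}]\to0$. Take $K=|J|$. Since $n|\hat\vartheta-\vartheta^*|^2=O_p(1)$, identity (3) gives

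$$
\mathbb P_n|U(\hat\vartheta)-U^*|^2\le|\hat\vartheta-\vartheta^*|^2\,\mathbb P_n|J|^2=o_p(1).
$$

The Cauchy–Schwarz inequality and the law of large numbers now give $\mathbb P_n[U(\hat\vartheta)^{\otimes2}]\to\mathbb E[(U^*)^{\otimes2}]$ in probability.

The matrix $\mathbb P_n\hat M_1$ is a block of the left side. The matrix $\mathbb P_n\hat M_2$ is the left side multiplied by $([\mathbb P_nQ][\mathbb P_n\Omega]^{-1},\ I)$ and by its transpose. The averages of $Q$, $\Omega$, $B_1$ and $B_2$ converge to their means, so both variance estimators are consistent. ∎

## Appendix C. Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* Put $e=Y-x^\top\theta^*$ and $p^d=p_t(1\mid H_t^d)$. Assumption 3.2(a) and (1) make $mY^{d,a}$ and $m\,x(a)^\top$ integrable, so the expectations below exist.

By (1), $\mathbb E\sum W^SmY=[\mathbb EB_2]\gamma^\dagger$. The equation $\mathbb EU_2^*=0$ reads $\mathbb E\sum W^Smx^\top\theta^*=[\mathbb EB_2]\gamma^*$. Subtracting gives

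$$
[\mathbb EB_2](\gamma^\dagger-\gamma^*)=\sum\mathbb E[W^Sme].
$$

By (2), each $e^{d,a}$ has mean zero given $C$. Moreover, $e^{d,1}-e^{d,0}$ is $Y^{d,1}-Y^{d,0}$ minus its mean given $C$. The first identity of (1), applied to $V=me/W^M$, therefore yields

$$
\mathbb E[W^Sme]=\mathbb E\big[m\{e^{d,0}+p^d(e^{d,1}-e^{d,0})\}\big]=\mathbb E[m\kappa].\qquad∎
$$

*Proof of Proposition 4.2.* Let $\tilde U$ and $\tilde J$ be computed with the estimated constants. Let $\delta=O_p(n^{-1/2})$ collect the errors in (4).

The differences $\tilde J-J$ and $\tilde U(\vartheta^*)-U^*$ are polynomials in $\delta$ without constant term. Their coefficients are integrable, because $W$, $W|v|$ and $W|Y|$ are integrable by (1), (2) and Assumption 3.2(a). Thus $\mathbb P_n\tilde J\to\mathbb EJ$ in probability, and $\mathbb P_n\tilde U(\vartheta^*)=O_p(n^{-1/2})$. Identity (6) is algebraic, so it applies to $\tilde U$ and $\tilde J$ and gives

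$$
\hat\vartheta-\vartheta^*=[\mathbb EJ]^{-1}\mathbb P_n\tilde U(\vartheta^*)+o_p(n^{-1/2}).
$$

By block diagonality of $\mathbb E\Omega$ and the zero block of $Q$, the $\theta$ and $\gamma$ components involve only $\tilde U_1^x$ and $\tilde U_2=U_2$. Directly from the definition,

$$
\tilde U_1^x(\vartheta^*)-U_1^{x*}
=\sum Wx\,\big\{\alpha_0^{*\top}(\hat\mu-\mu)+(A_t-\rho)\,\alpha_1^{*\top}(\hat\psi-\psi)\big\}.
$$

By (1),

$$
\mathbb E[Wx]=\begin{pmatrix}0\\ \mathbb Em\end{pmatrix},\qquad
\mathbb E[W(A_t-\rho)x]=\begin{pmatrix}\rho(1-\rho)\,\mathbb Ef\\0\end{pmatrix}.
$$

Together with (4) and the law of large numbers, this gives

$$
\mathbb P_n\tilde U_1^x(\vartheta^*)=\mathbb P_n(U_1^{x*}+\Delta)+o_p(n^{-1/2}).
$$

The limit laws follow from the central limit theorem.

Finally, $\tilde U(\hat\vartheta)-U^*$ is a polynomial in $(\delta,\hat\vartheta-\vartheta^*)=O_p(n^{-1/2})$, again with integrable coefficients and no constant term. By (7), its empirical mean square is $o_p(1)$. So is that of $\hat\Delta-\Delta$, where $\hat\Delta$ uses $\mathbb P_nf$, $\mathbb P_nm$, $\hat\alpha$ and $\hat\phi$. The Cauchy–Schwarz argument of Appendix B completes the proof. ∎
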